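\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{axiom}{Axiom}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Lip}{Lip}
\newcommand{\LL}{\mathcal L}
\newcommand{\LU}{\mathcal L^{\uparrow}}
\newcommand{\DD}{\mathcal D}
\newcommand{\CC}{\mathcal C}
\newcommand{\R}{\mathbb R}
\newcommand{\step}[1]{\par\smallskip\noindent\emph{#1}}

\title{Rigidity of the Lorenz-Area Ordering without Continuity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that a complete preorder on the set of all continuous Lorenz curves that satisfies primal and dual mixture independence is the Gini ordering, its reverse, or total indifference. No continuity, Archimedean or dominance axiom is assumed. If the two independence axioms are imposed only for equal-weight mixtures, curves with the same Gini coefficient are still indifferent, and we determine all the complete preorders that arise. Among them, the Gini ordering is the only nontrivial one for which perfect equality is a best curve. This strengthens the characterization proposed by Aaberge and proved by Wei. The domain matters: on polygonal curves, leximin satisfies both independence axioms.
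\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction and the main theorem}

This paper asks how much of the Gini ordering is determined by independence axioms alone. Two Lorenz curves can be averaged vertically, at each population share, or horizontally, at each income share. We show that a complete and transitive ranking of all continuous Lorenz curves that is independent under both averages depends only on the area under the curve. The only remaining role of an egalitarian premise is to say that more area is better.

The problem goes back to Aaberge~\cite{aaberge}, who brought mixture independence~\cite{hm} and Yaari's dual independence~\cite{yaari} to the ranking of Lorenz curves. He proposed that the two, with ordering, continuity and dominance axioms, characterize the Gini coefficient. His argument uses an integral representation for each mixture. Wei~\cite{wei1} gave counterexamples to these one-sided representations and repaired them under an additional quantitative Archimedean condition.

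The closest result to ours is Wei's later theorem~\cite[Theorem~1]{wei2}, which removes that condition. It states that a nontrivial complete preorder on continuous Lorenz curves is the Gini ordering if it satisfies both independence axioms at every weight, respects weak Lorenz dominance, and has a closed graph in the uniform topology. Continuity is used there to obtain real-valued affine representatives, to exclude two endpoint-derivative functionals, and to pass from smooth curves to general ones. Dominance supplies the bound that controls a Taylor remainder.

There is good reason to expect continuity to be needed. Without an Archimedean axiom, mixture independence allows lexicographic preferences~\cite{hausner}. Indeed, on polygonal curves both independence axioms allow one to break ties in the Gini coefficient in favour of the poorest. Nevertheless, on the domain of~\cite{wei2} we remove both continuity and dominance, and we show that equal-weight mixtures already force indifference between curves of equal area. The proof uses no numerical representative and never passes a preference to a limit.

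Three ideas in the proof have earlier sources. The passage from an independent preference to an ordered space of differences is Hausner's~\cite{hausner}. Writing a function of integral zero as an exact finite sum of differences is the method by which Meisters~\cite{meisters} proved the automatic continuity of translation-invariant functionals on test functions. Translations alone do not suffice for spaces of measures~\cite{saeki}, so we also use dilations, through a transfer-operator estimate in the style of Lasota and Yorke~\cite{ly}. Everything needed from these methods is proved below.

The rest of this section states the result. Section~\ref{sec:lex} examines the natural candidates for a counterexample and outlines the argument. Sections~\ref{sec:signs} and~\ref{sec:class} contain the proof, and the appendix records two elementary facts.

\subsection{Domain, axioms, and the main theorem}

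We use the domain and the mixtures of~\cite{wei2}.

\begin{definition}[Lorenz domain]
Let $\LL$ be the set of continuous, nondecreasing, convex functions $L$ on $[0,1]$ with $L(0)=0$ and $L(1)=1$. Let $\LU$ consist of its strictly increasing members. Write $E(x)=x$ for perfect equality and $A(f)=\int_0^1f$. The Gini coefficient of $L$ is $1-2A(L)$. The \emph{Gini ordering}, or \emph{area ordering}, ranks $L$ at least as high as $M$ exactly when $A(L)\ge A(M)$.
\end{definition}

\begin{definition}[Inverse curves and dual mixtures]
Let $Y=\{L^{-1}:L\in\LU\}$. This is the convex set of continuous, strictly increasing, concave functions on $[0,1]$ that fix $0$ and $1$. For $L,N\in\LU$ and $0<\lambda<1$, put
\[
L\oplus_\lambda N=\bigl(\lambda L^{-1}+(1-\lambda)N^{-1}\bigr)^{-1}.
\]
\end{definition}

Let $\succsim$ be a binary relation on $\LL$, with strict part $\succ$ and symmetric part $\sim$. It is \emph{nontrivial} if $L\succ M$ for some $L,M$. The second and third axioms refer to a given weight $\lambda\in(0,1)$.

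\begin{axiom}[Complete preorder]\label{ax:order}
The relation $\succsim$ is complete and transitive.
\end{axiom}

\begin{axiom}[Primal independence at weight $\lambda$]\label{ax:primal}
For all $L,M,N\in\LL$,
\[
L\succsim M\iff \lambda L+(1-\lambda)N\succsim\lambda M+(1-\lambda)N.
\]
\end{axiom}

\begin{axiom}[Dual independence at weight $\lambda$]\label{ax:dual}
For all $L,M,N\in\LU$,
\[
L\succsim M\iff L\oplus_\lambda N\succsim M\oplus_\lambda N.
\]
\end{axiom}

\begin{theorem}[Rigidity without continuity or dominance]\label{thm:main}
Let $\succsim$ be a binary relation on $\LL$.
\begin{enumerate}
\item[(a)] It satisfies Axioms~\ref{ax:order}--\ref{ax:dual} at every weight if and only if it is the area ordering, the reverse of the area ordering, or total indifference.
\item[(b)] It satisfies Axioms~\ref{ax:order}--\ref{ax:dual} at the weight $1/2$ if and only if there is a set $C\subset\R$ with $C+C\subset C$ and $C\cup(-C)=\R$ such that
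\[
L\succsim M\iff A(L)-A(M)\in C\qquad(L,M\in\LL).
\]
In that case, curves with the same Gini coefficient are indifferent.
\item[(c)] It is the area ordering if and only if it satisfies Axioms~\ref{ax:order}--\ref{ax:dual} at the weight $1/2$, is nontrivial, and has $E\succsim L$ for every $L\in\LL$.
\end{enumerate}
\end{theorem}

Every Lorenz curve lies below $E$, so part~(c) contains~\cite[Theorem~1]{wei2}. It drops the continuity axiom, uses one mixing weight, and retains dominance only for comparisons with $E$. Part~(a) shows that continuity is a consequence of ordering and independence. The sets in part~(b) need not be half-lines or $\R$: one may take $C=\{t:f(t)\ge0\}$ for any additive $f:\R\to\R$.

\section{Lexicographic obstruction}\label{sec:lex}

This section shows which hypotheses must remain and why the obvious discontinuous candidates fail. It is not used in the proof.

\subsection{Orderings satisfying part of the axioms}

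None of the relations below is determined by area.

Lorenz dominance is transitive and satisfies both independence axioms, but it is incomplete. The relation ``$M$ does not strictly Lorenz dominate $L$'' is complete and satisfies both independence axioms, but it is not transitive. Ranking by $L(1/2)$ satisfies every axiom except dual independence. Ranking by the solution $x$ of $L(x)=1/2$, with smaller values preferred, satisfies every axiom except primal independence.

The equivalence in Axiom~\ref{ax:dual} cannot be weakened to its forward implication either. Ranking by $L'(0)$ satisfies Axioms~\ref{ax:order} and~\ref{ax:primal} and weak Lorenz dominance. It also satisfies the forward implication, because
\[
(L\oplus_\lambda N)'(0)=\Bigl(\frac{\lambda}{L'(0)}+\frac{1-\lambda}{N'(0)}\Bigr)^{-1}
\qquad(1/0=\infty,\ 1/\infty=0)
\]
is nondecreasing in $L'(0)$.

\subsection{Leximin and the attempt to extend it}

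The curves in $\LU$ with finitely many linear pieces form a set closed under both mixtures. On this set, \emph{leximin} prefers $L$ to $M$ when $L-M$ is positive immediately after the two curves first separate. This is a complete order, and it satisfies primal independence. The first deviation of $L-M$ has the same sign as the first deviation of $M^{-1}-L^{-1}$, so it satisfies dual independence as well. The same holds if one ranks by area and uses leximin to break ties.

On the full domain, $L-M$ may oscillate infinitely often and have no first deviation. With only one independence axiom, the missing comparisons could be supplied by extending a cone with Zorn's lemma. By Theorem~\ref{thm:main}(b), neither ranking has a complete, transitive extension to $\LL$ that satisfies both axioms.

The proof turns this difficulty into a tool. Each mixture gives a sign to differences of curves, and comparison of the two signs shows that an isolated bump can be moved without changing the sign. Completeness requires an infinitely oscillating difference to have a sign too. Moving one of its bumps yields a contradiction unless all rational polygonal differences of area zero, supported away from the endpoints, are indifferent to zero.

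Without continuity, we cannot reach other differences by approximation. Instead, the polygonal indifferences are used to show that certain translations and area-preserving dilations preserve the indifference class. A contraction argument then writes a general local difference of area zero as a finite sum of changes of this kind. To reach the endpoints, we perform these operations at all dyadic scales at once.

\section{Proof of the main theorem: signs, transport, and null polygons}\label{sec:signs}

Until the completion of the proof in Section~\ref{sec:end}, $\succsim$ denotes a complete preorder on $\LU$ that satisfies both independence axioms at weight $1/2$ within $\LU$. The reverse of such a relation has the same properties.

For a compact interval $I$, let $B(I)$ be the Banach space of continuous functions $u:\R\to\R$ that vanish outside $I$ and whose distributional second derivative is a finite measure. Its norm is $\|u\|=|u''|(\R)$. We write
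\[
\tau_cu(x)=u(x-c),\qquad \chi(x)=\max\{1-|x|,0\}.
\]
Functions that vanish at both ends of an interval are extended by zero.

\subsection{Ordered-difference setup}

\begin{lemma}[Signs of differences]\label{lem:sign}
Let $X$ be a convex set of functions with a complete preorder $\succsim$ such that $P\succsim Q$ is equivalent to $(P+N)/2\succsim(Q+N)/2$ for all $P,Q,N\in X$. Then
\[
D_X=\{t(P-Q):t>0,\ P,Q\in X\}
\]
is a real vector space, and each $h\in D_X$ has $2^{-n}h\in X-X$ for all large $n$. There is a set $\CC\subset D_X$, invariant under multiplication by positive rationals, such that
\[
\CC+\CC\subset\CC,\qquad \CC\cup(-\CC)=D_X,\qquad P\succsim Q\iff P-Q\in\CC.
\]
\end{lemma}

\begin{proof}
The first assertions hold because $X-X$ is convex and symmetric. If $P-Q=P'-Q'$, then $P+Q'=P'+Q$, and hence
\[
P\succsim Q\iff\frac{P+Q'}2\succsim\frac{Q+Q'}2
\iff\frac{P'+Q}2\succsim\frac{Q'+Q}2\iff P'\succsim Q'.
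\]
Thus the comparison depends only on $P-Q$. Mixing with $Q$ shows that it is unchanged when the difference is halved. Put $h\in\CC$ if, for large $n$, $2^{-n}h=P-Q$ with $P\succsim Q$. Completeness gives $\CC\cup(-\CC)=D_X$. If $P\succsim Q$ and $P'\succsim Q'$, then
\[
(P+P')/2\succsim(Q+P')/2\succsim(Q+Q')/2,
\]
so $\CC+\CC\subset\CC$. Finally, let $m\ge1$ be an integer with $mh\in\CC$. Either $h\in\CC$, or $-h\in\CC$ and then $h=mh+(m-1)(-h)\in\CC$. This proves rational invariance.
\end{proof}

Write $h\succeq h'$ when $h-h'\in\CC$. Each $h$ is \emph{positive}, \emph{negative} or \emph{null}, according as it lies in $\CC$ only, in $-\CC$ only, or in both. The null elements form a vector space over $\mathbb Q$. Inequalities can be added and multiplied by positive rationals in the usual way. Consequently, two elements of the same sign have a sum of that sign.

Apply the lemma to $\LU$ to obtain the \emph{primal sign} on $\DD=D_{\LU}$. Apply it to $Y$, ordered by $F\succsim_YG\iff G^{-1}\succsim F^{-1}$, to obtain the \emph{dual sign} on $\DD_*=D_Y$. For $L,M\in\LU$,
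\begin{equation}\label{eq:link}
\text{the primal sign of }L-M\text{ equals the dual sign of }M^{-1}-L^{-1}.
\end{equation}
By Lemma~\ref{lem:member} in the appendix, both $\DD$ and $\DD_*$ contain $B([0,1])$.

\subsection{Transport of signs}

\begin{lemma}[Transport]\label{lem:transport}
Let $k\in\DD_*$, and let $\varphi$ be an increasing homeomorphism of $[0,1]$ with finitely many affine pieces. Suppose that $\varphi'=\lambda$ almost everywhere on $\{k\ne0\}$, where $\lambda>0$ is rational. Then $k\circ\varphi^{-1}$ belongs to $\DD_*$ and has the same dual sign as $k$.
\end{lemma}

\begin{proof}
Write $2^{-n}k=F_1-G_1$ with $F_1,G_1\in Y$. Let $y_1,\dots,y_r\in(0,1)$ be the breakpoints of $\varphi$. Choose a polygonal $F_0\in Y$ whose slopes drop so sharply that
\[
\frac{F_0'(y_i-)}{\varphi'(y_i-)}>\frac{F_0'(y_i+)}{\varphi'(y_i+)}\qquad(1\le i\le r).
\]
For a sufficiently small rational $\varepsilon>0$, the same inequalities hold for
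\[
F=(1-\varepsilon)F_0+\varepsilon F_1,\qquad G=(1-\varepsilon)F_0+\varepsilon G_1.
\]
The functions $F\circ\varphi^{-1}$ and $G\circ\varphi^{-1}$ are concave on each affine piece of $\varphi^{-1}$, and their slopes drop at the junctions. They therefore belong to $Y$, and their difference is $\varepsilon2^{-n}k\circ\varphi^{-1}$.

Put $M=F^{-1}$ and $L=G^{-1}$. If $y$ lies strictly between $L(x)$ and $M(x)$, then $x$ lies strictly between $F(y)$ and $G(y)$, so $k(y)\neq0$. Integrating $\varphi'$ between $M(x)$ and $L(x)$ gives
\[
\varphi\circ L-\varphi\circ M=\lambda(L-M).
\]
By \eqref{eq:link}, the primal sign of the left side is the dual sign of $k\circ\varphi^{-1}$, and the primal sign of the right side is the dual sign of $k$.
\end{proof}

We record two special cases. If $k$ has compact support in $(0,1)$, its dual sign is preserved by every increasing affine change of variable with rational slope that keeps the support in $(0,1)$. If $k$ vanishes near $1$ and $\gamma\ge1$ is rational, then $k(\gamma\,\cdot)$ has the same dual sign as $k$. In both cases one extends the affine map from the convex hull of the support to a piecewise affine homeomorphism of $[0,1]$.

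\subsection{Oscillation and the first null directions}

A \emph{rational polygon} is a continuous piecewise affine function with finitely many vertices, all of which have rational coordinates.

\begin{proposition}[Null polygons]\label{prop:polygon}
Every rational polygon with compact support in $(0,1)$ and integral zero is dual null.
\end{proposition}

\begin{proof}
All signs and inequalities between functions in this proof refer to the dual order.

\step{(i) Reduction to adjacent tents.}
A \emph{dipole} is a function
\[
y\longmapsto\chi\bigl((y-b)/\ell\bigr)-\chi\bigl((y-b)/\ell-1\bigr)
\]
with $b$ and $\ell>0$ rational and with support in $(0,1)$. On a sufficiently fine rational grid, the given polygon is a rational combination of tents whose coefficients sum to zero. Summation by parts makes it a rational combination of dipoles. By Lemma~\ref{lem:transport}, all dipoles have the same sign. Suppose that they are not null. After reversing $\succsim$ if necessary, we may assume that they are positive.

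Use the coordinate $s=1000(y-1/2)$, in which $(0,1)$ becomes $(-500,500)$. For integers $|j|\le200$, put
\[
t_j(s)=\chi(s-j),\qquad d_j=t_j-t_{j+1}\succ0.
\]
The functions $d_{j+1}-d_j$ are translates of one another, so they have a common sign. Hence the sequence $(d_j)$ is nondecreasing or nonincreasing. Define
\[
w(s)=\chi(s/2+2)-\chi(s/2-2)
=\tfrac12(t_{-5}-t_3)+(t_{-4}-t_4)+\tfrac12(t_{-3}-t_5).
\]
This is a combination of $d_{-5},\dots,d_4$ with nonnegative rational coefficients of total $16$. In particular $w\succ0$, and
\begin{equation}\label{eq:wbound}
w\preceq16d_5\ \text{ in the nondecreasing case},\qquad
w\preceq16d_{-5}\ \text{ in the nonincreasing case}.
\end{equation}

\step{(ii) An oscillating difference.}
Take $a=200$ in the nondecreasing case and $a=-200$ otherwise. Put $Sf(s)=f(2s-a)$ and
\[
h=\sum_{n\ge0}(-1/4)^nS^nw.
\]
Since $\|Sf\|=2\|f\|$, the series converges in $B([-200,200])$. Its $n$th term is supported in $a(1-2^{-n})+2^{-n}[-6,6]$, and
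\[
Sw=t_{a/2-2}-t_{a/2+2},\qquad h+\tfrac14Sh=w.
\]
Lemma~\ref{lem:transport} shows that $h$ and $Sh$ have the same sign. As $w$ is positive, both are positive. Thus
\begin{equation}\label{eq:hbound}
0\prec h\prec w.
\end{equation}

\step{(iii) Moving one tent.}
Suppose that $a=200$. On $[6,100]$ we have $h=-t_{98}/4$. Let $\varphi$ be the identity outside $[6,100]$, equal to $s-80$ on $[97,99]$, and affine on $[6,97]$ and $[99,100]$. Then $\varphi'=1$ wherever $h\ne0$, so Lemma~\ref{lem:transport} gives
\[
h\circ\varphi^{-1}=h-\tfrac14(t_{18}-t_{98})\succ0.
\]
Together with \eqref{eq:wbound} and \eqref{eq:hbound}, this yields
\[
20d_5\preceq\frac14\sum_{j=18}^{97}d_j\prec h\prec w\preceq16d_5,
\]
which contradicts $d_5\succ0$.

If $a=-200$, then $h=t_{-98}/4$ on $[-100,-6]$. Move this tent $80$ units to the right in the same way. We obtain $h-\frac14(t_{-98}-t_{-18})\succ0$, and therefore
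\[
20d_{-5}\preceq\frac14\sum_{j=-98}^{-19}d_j\prec h\prec w\preceq16d_{-5}.
\]
This is again a contradiction. Hence every dipole is null.
\end{proof}

\section{Classification and Lorenz area representation}\label{sec:class}

\subsection{Dyadic blocks}

An \emph{arc} is a convex function $f$ on $[1/2,1]$ with $f(1/2)=1/4$, $f(1)=1$, and all difference quotients in $[1,2]$. A \emph{strict polygon} is a piecewise affine arc whose finitely many successive edges have strictly increasing slopes in $(1,2)$. A sequence of arcs $f=(f_n)_{n\ge0}$ defines a curve by $L_f(0)=0$ and
\[
L_f(x)=4^{-n}f_n(2^nx)\qquad(2^{-n-1}\le x\le2^{-n}).
\]
The pieces join continuously, and the slopes on the $n$th block lie in $[2^{-n},2^{1-n}]$. Hence $L_f\in\LU$. Its inverse equals $2^{-n}f_n^{-1}(4^ny)$ on $[4^{-n-1},4^{-n}]$.

For bounded sequences $u=(u_n)$ in $B([1/2,1])$ and $v=(v_n)$ in $B([1/4,1])$, put
\[
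\langle u\rangle(x)=\sum_{n\ge0}4^{-n}u_n(2^nx),\qquad
\langle v\rangle_*(y)=\sum_{n\ge0}2^{-n}v_n(4^ny).
\]
Both sums are continuous, and
\[
\int_{(0,1)}|\langle u\rangle''|\le\sum_n2^{-n}\|u_n\|,\qquad
\int_{(0,1)}y\,|\langle v\rangle_*''|\le\sum_n2^{-n}\|v_n\|.
\]
By Lemma~\ref{lem:member}, $\langle u\rangle\in\DD$ and $\langle v\rangle_*\in\DD_*$. Write $u\equiv\tilde u$ if $\langle u-\tilde u\rangle$ is primal null, and $v\equiv_*\tilde v$ if $\langle v-\tilde v\rangle_*$ is dual null. These relations respect rational linear combinations. Operations on sequences are performed term by term.

Differences of arcs, and of their inverses, are uniformly bounded in norm, so the notation also applies to sequences of arcs $f,g$. For these, \eqref{eq:link} gives
\begin{equation}\label{eq:blocks}
f\equiv g\iff f^{-1}\equiv_*g^{-1}.
\end{equation}

A \emph{cap on $I$} is a member of $B(I)$ that is concave on $I$. Lemma~\ref{lem:caps} in the appendix shows that every bounded sequence in $B(I)$ is a difference of two bounded sequences of caps. It also shows that small caps can be subtracted from the edges of a strict polygon. To prove a linear relation for all bounded sequences, we may therefore assume that the terms are caps and, after rational rescaling, that they are uniformly as small as we wish.

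\subsection{Translations and dilations within an indifference class}

Fix the interval $X=[3/5,9/10]$.

\begin{proposition}[Primal translations]\label{prop:translate}
Let $I$ be a compact interval and $c$ a rational number, with $I\subset X$ and $I+c\subset X$. Then $\tau_cu\equiv u$ for every bounded sequence $u$ in $B(I)$.
\end{proposition}

\begin{proof}
\step{(i) A null direction at every scale.}
Choose a rational polygon $w$ with compact support in $(1/4,1)$ and integral zero, equal to $1$ on $[9/25,81/100]$. It is dual null by Proposition~\ref{prop:polygon}. The function
\[
k(y)=\sum_{n\ge0}(-1/2)^nw(4^ny)=\bigl\langle((-1)^nw)_n\bigr\rangle_*(y)
\]
vanishes near $1$ and satisfies $k+\frac12k(4\,\cdot)=w$. The two terms on the left have the same dual sign by Lemma~\ref{lem:transport}. Thus $k$ is dual null.

\step{(ii) Horizontal displacement of an edge.}
Let $g$ be the polygon inscribed in $y=x^2$ with vertices at the heights $1/4$, $1$, $9/25$, $81/100$ and the breakpoints of $w$. It is a strict polygon, and one of its edges lies over $X$. There is $c_0>0$ such that, for $|c|\le c_0$,
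\[
g^c=(g^{-1}+cw)^{-1}
\]
is also a strict polygon. The corresponding edge of $g^c$ is the edge of $g$ moved horizontally by $c$.

Fix a rational $c$ with $|c|\le c_0$, and put $c_n=(-1)^nc$. Let $(p_n)$ be a sequence of sufficiently small caps on $X$. By Lemma~\ref{lem:caps}, the functions $g-p_n$ and $g^{c_n}-\tau_{c_n}p_n$ are arcs. Their altered edges are still horizontal translates of each other, so
\[
(g^{c_n}-\tau_{c_n}p_n)^{-1}-(g-p_n)^{-1}=c_nw=(g^{c_n})^{-1}-g^{-1}.
\]
Since $ck$ is dual null, \eqref{eq:blocks} gives
\[
(g^{c_n}-\tau_{c_n}p_n)_n\equiv(g-p_n)_n,\qquad (g^{c_n})_n\equiv(g)_n.
\]
Subtracting, we obtain $(\tau_{c_n}p_n)_n\equiv(p_n)_n$. By linearity, this relation holds for all bounded sequences in $B(X)$.

\step{(iii) Removing the restrictions on the displacement.}
Split a bounded sequence $u$ in $B(X)$ into its even-indexed and odd-indexed parts. Apply the relation just proved to the first part with $c$ and to the second with $-c$. This gives $\tau_cu\equiv u$ for rational $|c|\le c_0$. A translation as in the statement is a finite composition of such small translations, and the intermediate supports remain in $X$.
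\end{proof}

\begin{proposition}[Dual dilations]\label{prop:dilate}
There is a rational $\delta>0$ such that $K=[1/2-3\delta,1/2+3\delta]\subset(1/4,1)$ has the following property. Let $J,J'\subset K$ be nondegenerate compact intervals with rational endpoints and $|J'|=\frac32|J|$, and let $\alpha$ be the increasing affine map taking $J$ onto $J'$. Then
\[
v\equiv_*\tfrac23\,v\circ\alpha^{-1}
\]
for every bounded sequence $v$ in $B(J)$.
\end{proposition}

\begin{proof}
\step{(i) Two polygons with three common edges.}
Put $m=\frac56|J|$ and $I=[0.74,0.74+m]$. Let $\ell$ be the increasing affine map of $I$ onto $J$. Its graph $e$ has slope $1.2$, and the graph $e'$ of $\alpha\circ\ell$ has slope $1.8$. Starting at the point $(0.84,0.69)$, draw consecutive segments $e_1,e_2,e_3$, each of horizontal length $m$, with slopes $1.91,1.92,1.93$.

Form $g$ by joining $(1/2,1/4)$ to $e$, then $e$ to $e_1$, and finally $e_3$ to $(1,1)$, using straight segments. Form $g'$ in the same way with $e'$ in place of $e$. As $\delta\to0$, the slopes of the three joining segments tend to $25/24$, $19/10$ and $31/16$, uniformly in $J,J'$. We have
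\[
1<\tfrac{25}{24}<1.2<1.8<\tfrac{19}{10}<1.91<1.92<1.93<\tfrac{31}{16}<2.
\]
Thus we can fix $\delta$ so that $g$ and $g'$ are always strict polygons, and so that $I$ and the horizontal projections $I+b_i$ of the edges $e_i$ lie in $X$. The numbers $b_i$ are rational.

\step{(ii) Comparing two copies with three.}
We may assume that $v$ is a sequence of sufficiently small caps on $J$. By Lemma~\ref{lem:caps}, there is a sequence $p$ of small caps on $I$ with $(\ell-p)^{-1}=\ell^{-1}+v$. Applying $\alpha$ to the values of $\ell-p$ gives
\[
\bigl(\alpha\circ\ell-\tfrac32p\bigr)^{-1}=(\alpha\circ\ell)^{-1}+v\circ\alpha^{-1}.
\]
So subtracting $\frac32p$ from $e'$ adds $v\circ\alpha^{-1}$ to the inverse.

Put $p^i=\frac12\tau_{b_i}p$, and let $v^i$ be the sequence of caps added to the inverse when $p^i$ is subtracted from $e_i$. It is the same for $g$ and $g'$. Proposition~\ref{prop:translate} gives
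\[
p^1\equiv p^2\equiv p^3,\qquad p\equiv p^1+p^2,\qquad \tfrac32p\equiv p^1+p^2+p^3.
\]
Subtract the members of the first two relations from $g$, and those of the third from $g'$. All the resulting functions are arcs, and \eqref{eq:blocks} gives
\[
v^1\equiv_*v^2\equiv_*v^3,\qquad v\equiv_*v^1+v^2,\qquad v\circ\alpha^{-1}\equiv_*v^1+v^2+v^3.
\]
Hence $v\equiv_*2v^1$ and $v\circ\alpha^{-1}\equiv_*3v^1$, as required.
\end{proof}

\subsection{An exact decomposition of zero-area directions}

Keep $\delta$ fixed and put $K_0=[1/2-\delta,1/2+\delta]$.

\begin{proposition}[Zero area on each block]\label{prop:contract}
If $v$ is a bounded sequence in $B(K_0)$ and every $v_n$ has integral zero, then $v\equiv_*0$.
\end{proposition}

\begin{proof}
Use the coordinate $t=(y-1/2)/\delta$, so that $K_0=[-1,1]$ and $K=[-3,3]$. This multiplies all norms by one constant. Put $N=(3/2)^4=81/16$.

\step{(i) An operator that preserves the indifference class.}
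For $z\in B([-1,1])$ and integers $|j|\le6$, let $z^{j}(t)=\chi(Nt-j)z(t)$. Then $z=\sum_jz^j$, and $z\mapsto z^j$ is a bounded linear map into $B(J_j)$, where
\[
J_j=[(j-1)/N,(j+1)/N]\subset K.
\]
Define
\[
Rz(t)=\sum_{|j|\le6}\frac1Nz^j\Bigl(\frac{t+j}N\Bigr).
\]
This is an operator on $B([-1,1])$ that preserves the integral. Its $j$th summand is obtained from $z^j$ by four applications of the operation in Proposition~\ref{prop:dilate}: start with $J_j$ and pass through the intervals $(3/2)^i[-1/N,1/N]$, for $i=1,\dots,4$. Therefore
\begin{equation}\label{eq:R}
z\equiv_*Rz\qquad\text{for every bounded sequence $z$ in }B([-1,1]).
\end{equation}

\step{(ii) Contraction on functions of integral zero.}
Let $z\in B([-1,1])$ have integral zero. We can write
\[
Rz=\chi r,\qquad r(t)=\frac1N\sum_{j\in\mathbb Z}z\Bigl(\frac{t+j}N\Bigr).
\]
The function $r$ has period $1$ and mean $\int z=0$. With $\kappa=N^{-2}\|z\|$, differentiation gives $|r''|([0,1))\le\kappa$. Since $r'$ and $r$ both have mean zero over a period, $\|r'\|_\infty\le\kappa$ and $\|r\|_\infty\le\kappa$. The measure $\chi''$ has total variation $4$, and $\int|\chi'|=2$. The product rule
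\[
(\chi r)''=\chi''r+2\chi'r'+\chi r''
\]
now yields
\[
\|Rz\|\le(4+4+2)\kappa\le\tfrac12\|z\|.
\]

\step{(iii) Solving for the given sequence.}
Put $z_n=\sum_{i\ge0}R^iv_n$. The series converges in $B([-1,1])$, with $\|z_n\|\le2\|v_n\|$, and $v=z-Rz$ exactly. One application of \eqref{eq:R}, to the bounded sequence $z$, gives $v\equiv_*0$.
\end{proof}

The convergence in the last step only constructs $z$. The preference relation is applied to the finitely many terms of $z-Rz$.

\subsection{Endpoints and the area formula}\label{sec:end}

\begin{proposition}[The left endpoint]\label{prop:left}
Let $k\in\DD_*$ vanish near $1$ and have integral zero. If $k'$ has bounded variation on $(0,1)$, then $k$ is dual null.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:transport}, we may replace $k$ by $k(16\,\cdot)$. Then $k$ and its primitive $H(y)=\int_0^yk$ vanish for $y\ge1/16$.

\step{(i) A partition of unity across scales.}
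Choose a smooth $\theta\ge0$ that vanishes outside $K_0$ and is positive in its interior. For each $y>0$, there are $n\in\mathbb Z$ and a rational $\gamma\in[1,4]$ with $\theta(4^n\gamma y)>0$. By compactness of $1\le y\le4$, finitely many such rationals $\gamma_1,\dots,\gamma_q$ make
\[
\Theta(y)=\sum_{r=1}^q\sum_{n\in\mathbb Z}\theta(4^n\gamma_ry)
\]
positive for all $y>0$. This sum is locally finite and smooth, and $\Theta(4y)=\Theta(y)$. The functions $\theta_r(y)=\theta(y)/\Theta(y/\gamma_r)$ are therefore smooth, supported in $K_0$, and satisfy
\[
\sum_{r=1}^q\sum_{n\ge0}\theta_r(4^n\gamma_ry)=1\qquad(0<y\le1/16).
\]
The terms with $n<0$ have been omitted because $K_0\subset(1/4,1)$.

\step{(ii) Bounded sequences of zero-area pieces.}
For $0<a\le1$, put $H_a(y)=a^{-2}H(ay)$. We have $H_a(0)=H_a'(0)=0$ and $H_a''(y)=k'(ay)$. Thus the suprema of $|H_a|$, $|H_a'|$ and $|H_a''|$ on $(0,1)$, and the variation of $H_a''$ there, are bounded independently of $a$. Define
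\[
v^r_n=2^na\,(\theta_rH_a)',\qquad\text{where }a=4^{-n}/\gamma_r.
\]
For each $r$, this is a bounded sequence in $B(K_0)$ whose terms have integral zero. Proposition~\ref{prop:contract} shows that $\langle v^r\rangle_*$ is dual null. It vanishes near $1$, so $\langle v^r\rangle_*(\gamma_r\,\cdot)$ is dual null by Lemma~\ref{lem:transport}. Finally, for $y>0$,
\[
k(y)=\sum_{r=1}^q\sum_{n\ge0}\frac d{dy}\bigl(\theta_r(4^n\gamma_ry)H(y)\bigr)
=\sum_{r=1}^q\langle v^r\rangle_*(\gamma_ry).
\]
This is a finite sum of dual null functions.
\end{proof}

\begin{proposition}[Zero area on the whole domain]\label{prop:zero}
Every $h\in\DD$ with $A(h)=0$ is primal null.
\end{proposition}

\begin{proof}
\step{(i) Curves that agree near $1$.}
Let $L,M\in\LU$ have the same area and agree near $1$. Replacing them by $(L+E)/2$ and $(M+E)/2$ preserves these properties and their ranking. We may thus assume that their slopes are at least $1/2$. The derivatives of their inverses are then monotone and bounded, so $k=M^{-1}-L^{-1}$ has a derivative of bounded variation. It vanishes near $1$. Since
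\begin{equation}\label{eq:areas}
A(L^{-1})=1-A(L),
\end{equation}
it also has integral zero. Proposition~\ref{prop:left} and \eqref{eq:link} give $L\sim M$.

\step{(ii) Curves that agree near $0$.}
Define $L^\dagger(x)=1-L^{-1}(1-x)$. This is an involution of $\LU$, and it preserves area by \eqref{eq:areas}. It exchanges the two mixtures:
\[
(L\oplus_{1/2}N)^\dagger=\frac{L^\dagger+N^\dagger}2,\qquad
\Bigl(\frac{L+N}2\Bigr)^\dagger=L^\dagger\oplus_{1/2}N^\dagger.
\]
Hence the relation $L\succsim^\dagger M\iff L^\dagger\succsim M^\dagger$ satisfies the standing assumptions of Section~\ref{sec:signs}, and step~(i) applies to it. If $L,M$ have the same area and agree near $0$, then $L^\dagger,M^\dagger$ have the same area and agree near $1$. Therefore $L^\dagger\sim^\dagger M^\dagger$, which means $L\sim M$.

\step{(iii) Separating the endpoints.}
Let $\psi$ be smooth, equal to $1$ on $[0,1/3]$ and to $0$ on $[2/3,1]$. Let $\beta$ be smooth, with compact support in $(0,1)$ and integral $1$. Put
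\[
h_0=\psi h-A(\psi h)\beta,\qquad h_1=h-h_0.
\]
The derivative of a Lorenz curve is monotone and bounded on $(0,2/3]$, so $h_0''$ is a finite measure. By Lemma~\ref{lem:member}, $h_0$ belongs to $\DD$, and hence so does $h_1$. Both have area zero, $h_0$ vanishes near $1$, and $h_1$ vanishes near $0$. For large $n$, each $2^{-n}h_i$ is a difference of two curves in $\LU$. Steps~(i) and~(ii) show that $h_0$ and $h_1$ are null.
\end{proof}

\begin{proof}[Completion of the proof of Theorem~\ref{thm:main}]
\step{Part (b).}
Let $\succsim$ satisfy the axioms on $\LL$ at weight $1/2$, and apply the preceding results to its restriction to $\LU$. For $L,M\in\LL$, the curves $(L+E)/2$ and $(M+E)/2$ lie in $\LU$. Axiom~\ref{ax:primal} therefore gives
\[
L\succsim M\iff L-M\succeq0\ \text{ in }\DD.
\]
The linear map $A:\DD\to\R$ is onto, and its kernel is null by Proposition~\ref{prop:zero}. So $h\succeq0$ if and only if $A(h)$ belongs to
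\[
C=\{A(h'):h'\in\DD,\ h'\succeq0\}.
\]
Lemma~\ref{lem:sign} gives $C+C\subset C$ and $C\cup(-C)=\R$. In particular, $0\in C$.

Conversely, any such $C$ defines a complete preorder. The last argument in the proof of Lemma~\ref{lem:sign} shows that $t\in C$ is equivalent to $t/2\in C$. Area is affine under primal mixtures and, by \eqref{eq:areas}, under dual mixtures. Thus both independence axioms hold at weight $1/2$.

\step{Part (a).}
Let $Q(x)=x^2$, so that $A(E)-A(Q)=1/6$. Primal independence at every weight shows that $\lambda E+(1-\lambda)Q$ compares with $Q$ in the same way for all $0<\lambda\le1$. Hence all numbers in $(0,1/6]$ have the same sign with respect to $C$. Taking integer multiples, so do all positive numbers. It follows that $C$ is $[0,\infty)$, $(-\infty,0]$ or $\R$. These are the three stated orderings. Each satisfies the axioms at every weight, because area is affine under both mixtures.

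\step{Part (c).}
The comparisons $E\succsim\lambda E+(1-\lambda)Q$ give $[0,1/6]\subset C$, and hence $[0,\infty)\subset C$. If $C$ contained a negative number, closure under addition would give $C=\R$, contrary to nontriviality. Thus $C=[0,\infty)$. The converse follows from part~(a) and $L\le E$.
\end{proof}

\appendix
\section{Auxiliary domain facts}

\begin{lemma}[Differences of curves]\label{lem:member}
Let $k\in C([0,1])$ have $k(0)=k(1)=0$, and suppose that $k''$ is a Radon measure on $(0,1)$. If $\int_{(0,1)}y\,|k''|(dy)<\infty$, then $k\in\DD_*$. If $|k''|((0,1))<\infty$, then also $k\in\DD$.
\end{lemma}

\begin{proof}
Let $-k''=\mu_1-\mu_2$ be the Jordan decomposition, and put
\[
F_i(y)=\int_{(0,1)}\min\{y,s\}\,\mu_i(ds).
\]
Each $F_i$ is continuous by dominated convergence. It is concave and nondecreasing, with $F_i(0)=0$ and $F_i''=-\mu_i$. Thus $k-F_1+F_2=(b_1-b_2)E$ for some $b_1,b_2>0$. The functions $G_i=F_i+b_iE$ are strictly increasing and have a common value $t>0$ at $1$. Hence $G_i/t\in Y$ and $k=G_1-G_2\in\DD_*$. For the second assertion, apply the first to $k(1-\cdot)$, and note that $F\mapsto1-F(1-\cdot)$ maps $Y$ onto $\LU$.
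\end{proof}

\begin{lemma}[Caps and edges]\label{lem:caps}
\leavevmode
\begin{enumerate}
\item[(a)] Every $u\in B(I)$ is a difference of two caps on $I$, each of norm at most $2\|u\|$.
\item[(b)] Let $g$ be a strict polygon with edges $\ell_i:I_i\to J_i$. There is $\eta>0$ such that, for caps $p_i$ on $I_i$ of norm at most $\eta$, the function $g-\sum_ip_i$ is an arc. Its inverse is $g^{-1}+\sum_iv_i$, where $v_i$ is the cap on $J_i$ determined by $(\ell_i-p_i)^{-1}=\ell_i^{-1}+v_i$.
\item[(c)] Let $\ell:I\to J$ be an affine bijection with slope in $[1,2]$, and let $v$ be a cap on $J$ with $\|v\|\le1/2$. Then $\ell^{-1}+v=(\ell-p)^{-1}$ for a cap $p$ on $I$ with $\|p\|\le16\|v\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
The derivative of a cap $p$ decreases across its interval from a nonnegative to a nonpositive value. Counting the jumps at both ends, we see that $\|p\|$ is twice the mass of $-p''$ in the interior. Consequently,
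\[
2\Lip(p)\le\|p\|\le4\Lip(p).
\]
For (a), take the Jordan decomposition of $-u''$ in the interior of $I$, and integrate each part twice with zero boundary values.

For (b), each $\ell_i-p_i$ is convex and has the same endpoint values as $\ell_i$. Its slopes differ from the slope of $\ell_i$ by at most $\eta/2$. For small $\eta$, the slopes therefore remain in $(1,2)$ and still increase at each vertex. The piece over $I_i$ still maps onto $J_i$ and has a concave Lipschitz inverse, which gives the formula.

For (c), let $\sigma$ be the slope of $\ell$. The concave function $\ell^{-1}+v$ has slopes $1/\sigma+t$ with $|t|\le\Lip(v)\le1/4$, so it increases from $J$ onto $I$. Its inverse is convex, with slopes $\sigma/(1+\sigma t)$. These differ from $\sigma$ by at most $8|t|$. Hence $p$ is a cap and $\|p\|\le32\Lip(v)\le16\|v\|$.
\end{proof}

\begin{thebibliography}{9}

\bibitem{aaberge}
R.~Aaberge, Axiomatic characterization of the Gini coefficient and Lorenz curve orderings, \emph{Journal of Economic Theory} 101 (2001), 115--132.

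\bibitem{hausner}
M.~Hausner, Multidimensional utilities, in R.~M. Thrall, C.~H. Coombs and R.~L. Davis (eds.), \emph{Decision Processes}, Wiley, 1954, 167--180.

\bibitem{hm}
I.~N. Herstein and J.~Milnor, An axiomatic approach to measurable utility, \emph{Econometrica} 21 (1953), 291--297.

\bibitem{ly}
A.~Lasota and J.~A. Yorke, On the existence of invariant measures for piecewise monotonic transformations, \emph{Transactions of the American Mathematical Society} 186 (1973), 481--488.

\bibitem{meisters}
G.~H. Meisters, Translation-invariant linear forms and a formula for the Dirac measure, \emph{Bulletin of the American Mathematical Society} 77 (1971), 120--122.

\bibitem{saeki}
S.~Saeki, Discontinuous translation invariant functionals, \emph{Transactions of the American Mathematical Society} 282 (1984), 403--414.

\bibitem{wei1}
Wei ShuAng, \emph{Measure of Morality: A Mathematical Theory of Egalitarian Ethics}, arXiv:2503.00039.

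\bibitem{wei2}
Wei ShuAng, \emph{A Proof for Generalized Egalitarianism}, arXiv:2610.40312 (2026).

\bibitem{yaari}
M.~E. Yaari, The dual theory of choice under risk, \emph{Econometrica} 55 (1987), 95--115.

\end{thebibliography}

\end{document}
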